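\documentclass{amsart}
\usepackage[left=2.5cm, right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]

\title[P1-KAN with and without adaptation]{P1-KAN with and without adaptation: the exact approximation order in depth, width and number of meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The P1-KAN is a Kolmogorov-Arnold network with piecewise linear edges, whose lattices are either regular or adapted. It is known to be dense in the continuous functions on $[0,1]^n$. We replace density by matching upper and lower bounds for both versions. With $L$ hidden layers of $N$ neurons and $P$ meshes, the worst uniform error on the H\"older ball of smoothness $s$ has the order
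\[
\big(L^2N^2P\log(NP)\big)^{-s/n}+\big(NP^2Q^{L-1}\big)^{-2},
\]
where $Q=N+P$ for regular lattices and $Q=NP$ for adapted ones. This holds for all $n\ge2$, $s>0$, $P\ge 2$, $N\ge N_0(n,s)$ and $13\le L\le NP$. Adaptation therefore improves the order only for very smooth functions and only when $N$ and $P$ both grow. For $N=P$ it is then worth a doubling of the depth. We also show that universal approximation needs neither adaptation nor mesh refinement, at any depth.
\end{abstract}
\maketitle

\section{Introduction}
Kolmogorov-Arnold networks (KANs) \cite{liu} are modelled on the superposition theorem \cite{kolmogorov}, by which every continuous function on $[0,1]^n$ has the form
\begin{align}
f(x)=\sum_{i=1}^{2n+1}\psi_i\Big(\sum_{j=1}^n\phi_{i,j}(x_j)\Big). \label{eq:kol}
\end{align}
Each neuron of a KAN is a sum of trainable univariate functions of the neurons of the previous layer. In the P1-KAN of Warin \cite{warin}, these functions are piecewise linear with $P$ meshes. Each neuron also hands to the next layer an interval that contains its values and is computed from the coefficients. The next lattice is laid on this interval, and is either regular or adapted by training.

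For a fixed number $L$ of hidden layers, \cite{warin} proves two universal approximation theorems in the sup norm. With adaptation, the networks are dense as the width $N$ grows, for any fixed $P\ge2$. Without adaptation, they are dense as $N$ and $P$ both grow. An error bound is obtained there only when the functions in \eqref{eq:kol} are Lipschitz.

More is now known about other KANs. ReLU networks can be converted into KANs \cite{wang,schoots}, which transfers their rates. Rates are also available for residual KANs \cite{kratsios} and for smoothed versions of \eqref{eq:kol} \cite{song}, and \cite{ismailov} characterizes edge functions that give universality. In the other direction, \cite{ni} bounds from below the size of a spline KAN of given accuracy, and \cite{su} counts the linear regions of KANs with free knots and fixed widths. The sharpest rates concern ReLU networks. On the H\"older ball of smoothness $s$, width $O(N)$ and depth $O(L)$ give the error $(L^2N^2\log N)^{-s/n}$, by \cite{shen22} for $s\le1$ and by \cite{nagler} for all $s$. This yields the optimal order for the adapted P1-KAN when $P$ is bounded and $L\le N$ is large in terms of $s$ and $n$.

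To our knowledge, these works leave two questions open:
\begin{itemize}
\item What is the order of the error on a classical smoothness class when $P$ varies together with $N$ and $L$?
\item What can a regular P1-KAN achieve? The known conversions choose the knots freely, whereas here they are dictated by the previous layer. Adaptation performs much better in the experiments of \cite{warin}, but it is not known whether it changes the order of approximation.
\end{itemize}
We answer both. Theorem \ref{theo:main} shows that the worst uniform error on the H\"older ball has the exact order
\begin{align*}
&\big(L^2N^2P\log(NP)\big)^{-s/n}+\big(NP^2(N+P)^{L-1}\big)^{-2} &&\text{without adaptation, for } 13\le L\le NP,\\
&\big(L^2N^2P\log(NP)\big)^{-s/n}+\big(NP^2(NP)^{L-1}\big)^{-2} &&\text{with adaptation, for } 5\le L\le NP.
\end{align*}
No relation between $N$ and $P$ is assumed, and the thresholds $13$ and $5$ depend neither on $s$ nor on $n$. The sum $N+P$ comes from the way intervals are propagated: an additional regular layer can increase the number of linear pieces through its width or through its meshes, but the two gains do not multiply. We also prove, in Theorem \ref{theo:dense}, that the regular P1-KAN is dense for every fixed $L\ge1$ and $P\ge2$. For $n\ge 2$ this contains both theorems of \cite{warin}.

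Several tools come from the theory of ReLU networks. These are the counting of linear pieces and the sawtooth approximation of polynomials \cite{telgarsky,yarotsky,lu}, the storage of $N^2$ values in two layers \cite{shen19}, bit extraction \cite{bmm,bhlm}, and the shattering argument and reuse of local patterns in \cite{yarotsky}. The ingredients specific to the P1-KAN are an identity that moves a regular lattice, a variation bound relative to the propagated intervals, and an interpolation scheme that keeps these intervals small.

Section \ref{sec:net} describes the networks, and Section \ref{sec:conv} proves the theorems.

\section{The P1-KAN Networks}
\label{sec:net}
Throughout, $n\ge2$, $\Omega=[0,1]^n$ and $\sigma(t)=\max(t,0)$. Piecewise linear functions are continuous, and their knots are the points where the slope changes.

\subsection{The P1-KAN Layers}
We recall the definition of \cite{warin}. A \emph{neuron} is a function on $\Omega$ together with a compact interval containing its values, which we call its \emph{box}. A layer cuts the box of each of its input neurons $u_j$ into $P\ge2$ meshes. The meshes are equal for a regular lattice and arbitrary for an adapted one. The output neurons are
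\begin{align}
v_k=\sum_j\phi_{k,j}(u_j),\qquad\text{with box}\quad\Big[\sum_j\min\phi_{k,j},\ \sum_j\max\phi_{k,j}\Big], \label{eq:layer}
\end{align}
where the \emph{edge} $\phi_{k,j}$ is continuous on the box of $u_j$ and affine on each mesh. If a box is a point, its edges are constants. The box of $v_k$ can be much larger than its range, because \eqref{eq:layer} ignores cancellations.

\subsection{The Global P1-KAN Network}
The inputs $x_j$ have the box $[0,1]$. Stacking $L+1$ layers gives a network with $L$ hidden layers of $N$ neurons and one output. We write $\cR^{L,N,P}\subset\cA^{L,N,P}$ for the sets of functions computed with regular and with adapted lattices. The neurons of hidden layer $i$ have \emph{level} $i$, and the output has level $L+1$.

An identity edge carries a neuron to the next level without changing its box. We always carry $x_1,\dots,x_n$, and any other neuron that is needed later. An affine combination of neurons of level $i\ge 1$ can be computed at level $i$ by combining the edges. Its box lies in the same combination of the boxes. At level $1$, the box of a neuron equals its range.

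Let $s>0$ and $r=\lceil s\rceil-1$. The ball $\cH^s$ consists of the functions on $\Omega$ whose derivatives up to order $r$ are bounded by $1$, those of order $r$ being $(s-r)$-H\"older with constant $1$. For a set $\mathcal N$ of networks, we study
\begin{align*}
E_s(\mathcal N)=\sup_{f\in\cH^s}\ \inf_{g\in\mathcal N}\ \sup_{x\in\Omega}|f(x)-g(x)|.
\end{align*}

\subsection{Moving a Regular Lattice}
The box of a neuron can be enlarged at the price of a few copies of that neuron.

\begin{Proposition}
\label{prop:move}
Let $u$ be a hidden neuron of a regular network. There are neurons $u^1,\dots,u^K$ of the same level, and signs, such that $\psi(u)=\sum_k\pm\psi(u^k)$ on $\Omega$ for every function $\psi$, and such that:
\begin{enumerate}
\item[(i)] if $P\ge3$, then $K=5$ and all the boxes equal any prescribed interval containing the box of $u$;
\item[(ii)] if $P=2$, then $K\le63$ and all the boxes have any prescribed midpoint $\xi$.
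\end{enumerate}
\end{Proposition}
\begin{proof}
We modify only the edges from $x_1$ and $x_2$ to $u$, which may be zero. An edge is described by its values at the vertices.

(i) Let $(c_0,\dots,c_P)$ be the first edge, and let $A\le\min c_p$ and $B\ge\max c_p$. Replace it by the five signed edges
\begin{gather*}
+(A,c_1,\dots,c_{P-1},B),\qquad +(c_0,c_1,A,B,\dots,B),\qquad -(A,c_1,A,B,\dots,B),\\
+(A,\dots,A,B,c_{P-1},c_P),\qquad -(A,\dots,A,B,c_{P-1},B).
\end{gather*}
On each mesh, one of them equals the original edge and the other four cancel in pairs. All have minimum $A$ and maximum $B$, and we choose $A,B$ to get the prescribed box.

(ii) In the same sense, for all $a',c'$,
\begin{align}
(a,b,c)=(a,b,c')+(a',b,c)-(a',b,c'). \label{eq:swap}
\end{align}
Call $(a,b,c)$ a valley if $b\le\min(a,c)$ and a peak if $b\ge\max(a,c)$. For a valley, \eqref{eq:swap} with $a'=c'\ge\max(a,c)$ gives three edges of range $[b,a']$. So a valley lets us raise the midpoint by any amount, and a peak lets us lower it.

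Apply \eqref{eq:swap} with $a'=c'=b$ to both edges. This gives nine neurons in which each of the two edges is constant on one mesh, and hence is a valley or a peak. Take one of these neurons and assume, by symmetry, that its midpoint must be raised. If one edge is a valley, we are done. Otherwise both are peaks, and the first is $(a,b,b)$ with $a<b$, up to reflection. Use \eqref{eq:swap} with $a'=b$, choosing $c'>b$ so that the term $(a,b,c')$ gives the midpoint $\xi$. In the two other terms the first edge is a valley and the second is a peak, so the midpoint can be moved either way. In total $K\le9\cdot7$.
\end{proof}

We say that a box is $O(D)$ if it lies in $[-CD,CD]$ for a constant $C$.

\begin{Proposition}
\label{prop:knots}
In a regular network, let $u$ be a hidden neuron with box in $[-D,D]$, $D>0$.
\begin{enumerate}
\item[(a)] For any $\xi\in\R$, $O(1)$ extra neurons at the level of $u$ make $\sigma(u-\xi)$ available to the next level.
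\item[(b)] $O(1+D/P)$ extra neurons do the same for all $\xi$ in a given translate of $\Z$ at once.
\item[(c)] If $P\ge3$, a sum $\sum_ic_i\sigma(u-\xi_i)$ with $|\xi_i|\le D$ obtained in this way has a box $O\big((D+P)\sum_i|c_i|\big)$.
\item[(d)] If $P\ge3$, $D\le P/3$, and $\psi$ is piecewise linear with integer knots and $|\psi|\le B$, then five neurons give $\psi(u)$ at the next level, with box in $[-5B,5B]$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Knots outside $[-D,D]$ give affine functions of $u$, so let $|\xi|\le D$. For $P=2$, use Proposition \ref{prop:move}(ii) once for each knot. For $P\ge3$, put $\delta=\lceil6D/P\rceil$ and use Proposition \ref{prop:move}(i) with the box $[\xi-\lfloor P/2\rfloor\delta,\ \xi+\lceil P/2\rceil\delta]$. This box contains $[-D,D]$, has length at most $6D+P$, and has its vertices at consecutive points of $\xi+\delta\Z$. At most $\delta$ such boxes are needed for a translate of $\Z$. This proves (a), (b) and (c). For (d), take the box $[-\lfloor P/2\rfloor,\lceil P/2\rceil]$.
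\end{proof}

\section{Convergence Theorems}
\label{sec:conv}
\subsection{Universal approximation without adaptation}
\begin{Theorem}
\label{theo:dense}
For every fixed $L\ge1$ and $P\ge2$, the set $\bigcup_N\cR^{L,N,P}$ is dense in $C^0(\Omega)$ for the sup norm.
\end{Theorem}
\begin{proof}
Finite sums $\sum_ic_i\sigma(w_i\cdot x-\xi_i)$ are dense in $C^0(\Omega)$ \cite{leshno}. By Proposition \ref{prop:knots}(a), each is computed exactly by a regular network with one hidden layer. Identity edges supply the other layers.
\end{proof}

\subsection{Lower bounds}
\begin{Proposition}
\label{prop:vc}
For $N\ge n$ we have $E_s(\cA^{L,N,P})\ge c\,\big(L^2N^2P\log(LNP)\big)^{-s/n}$, with $c=c(n,s)>0$.
\end{Proposition}
\begin{proof}
A ReLU architecture with $W$ parameters and $\ell$ layers has VC dimension $O(W\ell\log W)$ \cite{bhlm}. Represent each neuron $u$ by the units $\sigma(u)$ and $\sigma(-u)$. Follow them by a layer containing $\sigma(\pm u)$ and the $P-1$ units $\sigma(u-\xi_p)$, where the knots $\xi_p$ are biases. Then $\cA^{L,N,P}$ is contained in one ReLU architecture with $O(L)$ layers and $O(LN^2P)$ parameters. Its VC dimension is $V=O(L^2N^2P\log(LNP))$.

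For each $m$, the ball $\cH^s$ contains all signed sums of $m^n$ disjoint bumps of height $c'm^{-s}$. An error below $c'm^{-s}$ would shatter their centres. It remains to take the least $m$ with $m^n>V$.
\end{proof}

The second bound distinguishes the two lattices.

\begin{Proposition}
\label{prop:pieces}
On the segment $[0,1]\times\{0\}^{n-1}$, a network $g$ has at most $\Lambda$ linear pieces, where
\begin{align*}
\Lambda=NP^2(NP)^{L-1}\ \text{ if } g\in\cA^{L,N,P},\qquad \Lambda=2NP^2(N+P+1)^{L-1}\ \text{ if } g\in\cR^{L,N,P}.
\end{align*}
Consequently $\sup_\Omega|x_1^2-g|\ge1/(8\Lambda^2)$.
\end{Proposition}
\begin{proof}
Let $\ell_i$ be the least number of pieces on which all neurons of level $i$ are affine. Then $\ell_1\le P$. On one piece, each neuron crosses each of its $P-1$ interior vertices at most once. Hence $\ell_{i+1}\le(1+N(P-1))\ell_i\le NP\ell_i$, which is the first bound.

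Suppose now that the lattices are regular. Define the relative variation of a neuron as its total variation on the segment divided by the length of its box, and as $0$ if the box is a point. Let $V_i$ be its maximum at level $i$, so that $V_0=1$. An edge $\phi$ on a box of length $b$ has slope at most $P(\max\phi-\min\phi)/b$ in absolute value. If the $u_j$ in \eqref{eq:layer} have level $i$, the total variation of $v_k$ is therefore at most $PV_i\sum_j(\max\phi_{k,j}-\min\phi_{k,j})$. This last sum is the length of the box of $v_k$. Thus $V_i\le P^i$, whatever the width.

A neuron that is affine with relative variation $v$ on a piece crosses at most $1+Pv$ vertices there. Summing over pieces and neurons gives $\ell_{i+1}\le(N+1)\ell_i+NP^{i+1}$. Therefore
\begin{align*}
\ell_{L+1}\le(N+1)^LP+NP^2\sum_{i=1}^L(N+1)^{L-i}P^{i-1}\le2NP^2(N+P+1)^{L-1}.
\end{align*}
Finally, one piece has length $h\ge1/\Lambda$, and on it $x_1^2$ is at distance $h^2/8$ from the affine functions.
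\end{proof}

\subsection{Building blocks for the upper bounds}
In this subsection, networks have width $O(N)$ and $N$ is large. We treat three cases together. The integer $q_i$ is the resolution gained between levels $i$ and $i+1$. We take $q_0=P$, and $q_i=q$ for $1\le i\le L$ apart from two exceptions:
\begin{center}
\begin{tabular}{|c|l|c|c|c|}\hline
Case & Lattice & $q$ & Exception & Order of $\Pi=q_0q_1\cdots q_L$\\ \hline
A & adapted & $NP$ & none & $N^LP^{L+1}$\\
R1 & regular, $P\le C_0N$ & $N$ & $q_1=NP$ & $N^LP^2$\\
R2 & regular, $P>C_0N$ & $\lfloor P/C_0\rfloor$ & $q_L=Nq$ & $NP^{L+1}$\\ \hline
\end{tabular}
\end{center}
Here $C_0\ge15$ is a constant fixed below. For fixed $L$, the product $\Pi$ has the order of $\Lambda$ in Proposition \ref{prop:pieces}. For $N\ge2C_0$, we have $N\le q\le NP\le q^3$ in all cases.

Call a neuron \emph{controlled} if it is $O(1)$ on all of $\Omega$ and, in case R2, its box is also $O(1)$. An \emph{elementary step} computes $\psi(u)$, where $u/q$ is controlled and $\psi$ is piecewise linear with integer knots and $|\psi|=O(1)$. Such a step takes one layer and $O(N)$ neurons, and its result is controlled. Indeed, only $O(q)$ knots lie in the range of $u$, and:
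\begin{itemize}
\item in case A, each copy of $u$ provides $P-1$ of them;
\item in case R1, we apply Proposition \ref{prop:knots}(a) to each of them;
\item in case R2, we apply Proposition \ref{prop:knots}(d).
\end{itemize}
The last point requires the box of $u$ to lie in $[-P/3,P/3]$. The bounds on the controlled neurons below never depend on $C_0$, so we fix $C_0$ large enough for this to hold.

At the two exceptional levels, $q$ may be replaced by $q_i$, by Proposition \ref{prop:knots}(b). In case R1 this is because boxes equal ranges at level $1$. In case R2 we lose control of the resulting box, which does not matter at the output.

All polynomials below have $O(1)$ variables, degree and coefficients. For $b\in\Z/3\Z$, let $h_b(t)=\sigma(1-\dist(t,b+3\Z))$. On $[k,k+1]$ with $k\equiv b$, we have $h_{b+1}(t)=t-k$, $h_b=1-h_{b+1}$ and $h_{b+2}=0$.

\begin{Proposition}
\label{prop:poly}
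Let $1\le i\le k\le L$. A polynomial in controlled neurons of level $i$ is within $O((q_i\cdots q_k)^{-2})$ of a neuron of level $k+1$. The constants may depend on $k-i$.
\end{Proposition}
\begin{proof}
The polarization identity
\begin{align}
e!\,z_1\cdots z_e=\sum_{S\subset\{1,\dots,e\}}(-1)^{e-|S|}\Big(\sum_{j\in S}z_j\Big)^e \label{eq:polar}
\end{align}
reduces the polynomial to powers $t^e$ of controlled neurons $t$. Let $I(t)$ be the piecewise linear interpolant of $t^e$ on $q_i^{-1}\Z$. The binomial formula gives
\begin{align*}
t^e=I(t)-\sum_{j=2}^e\binom ej q_i^{-j}\,t^{e-j}\sum_{b}\big[h_b(-h_{b+1})^j+h_{b+1}h_b^j\big](q_it).
\end{align*}
Both $I(t)$ and $h_b(q_it)$ are obtained by elementary steps. So the polynomial equals a neuron of level $i+1$ plus $q_i^{-2}$ times a polynomial in controlled neurons of level $i+1$. Iterate, and drop the last remainder without computing it.
\end{proof}

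Next we build an interpolation scheme on a fine grid. Fix $l$ with $4\le l\le\min(L-1,12)$, and put $R_i=q_0\cdots q_{i-1}$ and $R=R_l$. A \emph{node} $\nu\in\{0,\dots,R\}^n$ has \emph{digits} $k_{j,i}$, defined by
\begin{align*}
\frac{\nu_j}{R}=\sum_{i=1}^l\frac{k_{j,i}}{R_i},\qquad 0\le k_{j,1}\le P,\qquad 0\le k_{j,i}<q_{i-1}\quad(i\ge2).
\end{align*}
Its \emph{colour} is the array of its digits modulo $5$, so there are $O(1)$ colours. Let $S_a$ be the union of the cubes $\{x\in\Omega:|Rx-\nu|_\infty<1\}$ over the nodes of colour $a$. The next proof shows that these cubes are disjoint, as in the coverings of \cite{kolmogorov}. On $S_a$, the node $\nu$ and its digits are thus functions of $x$.

\begin{Proposition}
\label{prop:weights}
For each colour $a$ there are functions $H_a$ and $\Phi_a$, zero outside $S_a$, with the following properties.
\begin{enumerate}
\item[(i)] On $S_a$, any $O(1)$-bounded function of one digit $k_{j,i}$ agrees with a controlled neuron of level $i$, and $Rx_j-\nu_j$ agrees with a controlled neuron of level $l$.
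\item[(ii)] $H_a$ is a product of $nl$ controlled neurons of level $l$. Moreover $H_a\ge0$ and $\sum_aH_a=1$.
\item[(iii)] Let $J/q$ be controlled and of level $i\ge l$, with $J$ integer-valued on $S_a$. If $T:\Z\to\R$ is $O(1)$-bounded, then $T(J)\Phi_a$, extended by $0$ outside $S_a$, is a controlled neuron of level $i+1$.
\item[(iv)] The moments $\mu_\beta=\sum_a\Phi_a\cdot(\nu-Rx)^\beta$ satisfy $\mu_0=1$, and $\mu_\beta=0$ for $|\beta|=1$. For $|\beta|=2$, $\mu_\beta$ is a polynomial in controlled neurons of level $l$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Fix $a$ and a coordinate, and drop the index $j$. An integer $k$ is \emph{admissible} at position $i$ if it lies in the range of the $i$th digit and $k\equiv a_i$ modulo $5$. Put $y_0=x$ and $u_i=q_{i-1}y_{i-1}$. We define $y_i$, $g_i$ and $e_i$ as piecewise linear functions of $u_i$ with integer knots. They vanish at all integers except as follows, for each admissible $k$:
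\begin{itemize}
\item $y_i=-1$ at $k-2$ and $k-1$, and $y_i=1$ at $k+1$ and $k+2$;
\item for $i<l$, $g_i=1$ at $k-1$, $k$ and $k+1$;
\item $g_l=1$ at $k$, and $e_l=1$ at $k+1$.
\end{itemize}
These are controlled neurons of level $i$. For $i=1$ they are edges on the regular lattice of $[0,1]$, and for $i>1$ they are elementary steps.

We claim that all the $g_i$ are positive exactly when $|Rx-\nu|<1$ for some $\nu$ of the given colour. In that case $y_i=u_i-k_i\in(-1,1)$ for $1\le i\le l$, $y_l=Rx-\nu$, and $g_i=1$ for $i<l$.

Suppose first that $|Rx-\nu|<1$. Set $y_l'=Rx-\nu$ and $y'_{i-1}=(k_i+y_i')/q_{i-1}$. Then $|y_i'|<1$ for $i\ge1$, and $y_0'=x$. So $y_i=y_i'$ by induction on $i$, and the other assertions follow. Conversely, suppose that all the $g_i$ are positive. There are unique admissible $k_i$ with $|u_i-k_i|<2$, and $|u_l-k_l|<1$. If $|u_i-k_i|<1$ and $i\ge2$, then $|y_{i-1}|<1$, which forces $|u_{i-1}-k_{i-1}|<1$. Hence $y_i=u_i-k_i$ for all $i$, and $|Rx-\nu|<1$ for the integer $\nu$ with these digits. This proves the claim and the disjointness of the cubes.

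A function of the digit $k_i$ is obtained from a piecewise linear function of $u_i$ that is constant on each $[k-1,k+1]$ with $k$ admissible. This proves (i). For (ii), take $H_a=\prod_{j,i}g_{j,i}$. On $S_a$ it is the multilinear hat function of the node $\nu$.

Let $d=nl$. For $\tau\in\{0,1\}^d$, put $z_\tau=\sum_{j,i}(e_{j,i}+\tau_{j,i}g_{j,i})\in[0,d]$, and define
\begin{align*}
\Phi_a=\sum_\tau(-1)^{d-|\tau|}\sigma(z_\tau-d+1).
\end{align*}
Outside $S_a$ some $g_{j,i}$ is zero, so the terms cancel in pairs. For (iii), take a bounded $\psi$ with integer knots such that $\psi((d+1)k+z)=T(k)\sigma(z-d+1)$ for $k\in\Z$ and $0\le z\le d$. The sum of elementary steps
\begin{align*}
\sum_\tau(-1)^{d-|\tau|}\psi\big((d+1)J+z_\tau\big)
\end{align*}
equals $T(J)\Phi_a$ on $S_a$. Elsewhere it vanishes by the same cancellation, whatever the value of $J$.

For (iv), let $t_j$ be the fractional part of $Rx_j$, and let $W(z)=\sigma(z_1+\dots+z_n-n+1)$ on $[0,1]^n$. This is the Fr\'echet--Hoeffding lower bound \cite{nelsen}, and it vanishes when some $z_j$ is $0$. On $S_a$ we have $g_{j,i}=1$ for $i<l$, so only the terms with $\tau_{j,i}=1$ for all $i<l$ contribute to $\Phi_a$. The weight of the node $\lfloor Rx\rfloor+\omega$, $\omega\in\{0,1\}^n$, is therefore the mixed difference of $W$ over $\prod_jI_j$, where $I_j=[0,t_j]$ if $\omega_j=1$ and $I_j=[t_j,1]$ otherwise. Mixed differences are additive. So the total weight is $1$, the weight of $\{\omega_j=1\}$ is $t_j$, and the weight of $\{\omega_j=\omega_k=1\}$ is $\sigma(t_j+t_k-1)$ for $j\ne k$. This gives the moments of orders $0$ and $1$. With $\chi(t)=\dist(t,\Z)(1-\dist(t,\Z))$, the moments of order $2$ are $t_j(1-t_j)=\chi(Rx_j)$ and
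\begin{align*}
\sigma(t_j+t_k-1)-t_jt_k=\tfrac12\big[\chi(Rx_j+Rx_k)-\chi(Rx_j)-\chi(Rx_k)\big].
\end{align*}
For $b,c\in\Z/3\Z$, define controlled neurons $w_i^{b,c}$ of level $i$ by
\begin{align*}
w_1^{b,c}=(h_{b+1}-h_{b-1})(Px_j)+(h_{c+1}-h_{c-1})(Px_k),\qquad w_{i+1}^{b,c}=\dist(q_iw_i^{b,c},\Z).
\end{align*}
Where $h_b(Px_j)h_c(Px_k)>0$, we have $w_1^{b,c}\equiv Px_j+Px_k$ modulo $1$, and hence $w_l^{b,c}=\dist(Rx_j+Rx_k,\Z)$. Therefore
\begin{align*}
\chi(Rx_j+Rx_k)=\sum_{b,c}h_b(Px_j)\,h_c(Px_k)\,w_l^{b,c}\,(1-w_l^{b,c})\quad\text{on }\Omega.
\end{align*}
Omitting $x_k$ gives the same formula for $\chi(Rx_j)$.
\end{proof}

The last block stores the data of the target function.

\begin{Proposition}
\label{prop:table}
Let $1\le\lambda\le NP$. Suppose that, on a set $S\subset\Omega$, the neurons $J_1,J_2,J_3,J_4$ take nonnegative integer values of sizes $O(P)$, $O(N^2)$, $O(\lambda)$ and $O(\lambda)$. Suppose that the box of $J_1$ obeys the same bound as its values and that, in case R2, so do the other three boxes. Let $T$ take values in $\{0,\dots,q-1\}$. Then a controlled neuron equal to $T/q$ on $S$ is computed
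\begin{enumerate}
\item[(i)] in $2$ layers, or $10$ in case R2, if $T$ is a function of $(J_1,J_2)$;
\item[(ii)] in $O(\lambda)$ layers if $T$ is a function of $(J_1,J_2,J_3,J_4)$.
\end{enumerate}
\end{Proposition}
\begin{proof}
We first explain how to clip a neuron to $[-1,1]$ with a controlled result. In cases A and R1, one layer is enough. In case R2 we have $P\ge15q$. If the box lies in $[-5q^i,5q^i]$, Proposition \ref{prop:knots}(d), applied after division by $q^{i-1}$, clips the neuron to $[-q^{i-1},q^{i-1}]$ with a box in $[-5q^{i-1},5q^{i-1}]$. So eight layers suffice when the initial box lies in $[-5q^8,5q^8]$.

(i) We compute any function $\theta(J_1,J_2)$ with values in $[0,1]$. Let $u=J_1+\eta J_2$. We take $\eta>0$ so small that the box of $u$ is $O(P)$ and $\eta(J_2+N)<1$ on $S$. In case R2 we may take $\eta^{-1}=O(N^2)$. Write $J_2=Ni+k$ with $0\le k<N$, and put
\begin{align*}
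v_j=\theta(J_1,Ni+j)+3(k-j),\qquad 0\le j<N.
\end{align*}
For fixed $(J_1,i)$, this is an affine function of $u$ on $J_1+\eta[Ni,Ni+N-1]$. These intervals are disjoint. We interpolate linearly between them and extend by constants. The $N$ resulting functions of $u$ share $O(NP)$ knots, which lie in $O(N)$ translates of $\Z$. So $O(N)$ neurons give all the $v_j$ in one layer, directly in case A and by Proposition \ref{prop:knots}(b) otherwise.

Let $\rho(t)=\sigma(1-|t-1|)$. The next layer computes $\sum_j\rho(v_j)$, with three knots for each $j$. On $S$, this sum is $v_k=\theta(J_1,J_2)$. On all of $\Omega$ it lies in $[0,1]$, because $v_j-v_{j+1}\ge2$. This settles cases A and R1. In case R2, the slopes of the $v_j$ are $O(N/\eta)=O(N^3)$. By Proposition \ref{prop:knots}(c), each $v_j$ has a box $O(N^4P^2)$, and the sum has a box $O(N^5P^2)$. For large $N$ this lies in $[-5q^8,5q^8]$, and we clip.

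(ii) We use bit extraction. For each of the $O(\lambda)$ values $b$ of $J_3$ in turn, compute by (i)
\begin{align*}
\theta_b=\sum_{e}T(J_1,J_2,b,e)\,(2q)^{-e-1}\in[0,\tfrac12],
\end{align*}
where $e$ runs from $0$ to the largest value of $J_4$. Add $\rho(\theta_b+3(J_3-b))$ to a running sum, and clip the total. This gives $\theta=\theta_{J_3}$ on $S$. If $c$ is the leading digit of $\theta$ in base $2q$, then $4q\theta\in[2c,2c+1]$. So $c/q$ and the shifted number $2q\theta-c$ are both obtained by elementary steps. Repeat this operation. When the digit $c$ of rank $e$ appears, add $\rho(c/q+3(J_4-e))$ to a second running sum, and clip the total. In case R2, both sums have boxes $O(\lambda(\lambda+P))=O(q^6)$, so the clipping is possible.
\end{proof}

\subsection{The exact order of approximation}
\begin{Theorem}
\label{theo:main}
Let $n\ge2$ and $s>0$. There is $N_0=N_0(n,s)$ such that, for all $N\ge N_0$ and $P\ge2$,
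\begin{align*}
E_s(\cR^{L,N,P})&\asymp\big(L^2N^2P\log(NP)\big)^{-s/n}+\big(NP^2(N+P)^{L-1}\big)^{-2} &&\text{if } 13\le L\le NP,\\
E_s(\cA^{L,N,P})&\asymp\big(L^2N^2P\log(NP)\big)^{-s/n}+\big(NP^2(NP)^{L-1}\big)^{-2} &&\text{if } 5\le L\le NP.
\end{align*}
Here $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $n$ and $s$.
\end{Theorem}
\begin{proof}
\emph{Lower bounds.} Since $L\le NP$, Proposition \ref{prop:vc} gives the first term. That term is at least $(NP)^{-5s/n}$, and the second is at most $(NP)^{1-L}$. So the second matters only when $L\le1+5s/n$. For these $L$ it follows from Proposition \ref{prop:pieces}, as $x_1^2/2\in\cH^s$.

For the upper bounds, let $f\in\cH^s$, extended to $\R^n$ with H\"older norm $O(1)$. We build a network of width $O(N)$. Take $l=\min(L-1,12)$ and an integer $1\le\lambda\le NP$, with $\lambda=1$ if $l<12$.

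\emph{Step 1: addresses.} Put
\begin{align*}
m_1=\lceil P^{1/n}\rceil,\qquad m_2=\lceil N^{2/n}\rceil,\qquad m_3=m_4=\lceil\lambda^{1/n}\rceil,\qquad m_5=\lceil q^{1/(3n)}\rceil,
\end{align*}
and $M_p=m_1\cdots m_p$. Let $m=M_4$ and
\begin{align*}
\varepsilon=m^{-s}(\log q)^{-s/n}\asymp\big(\lambda^2N^2P\log(NP)\big)^{-s/n}.
\end{align*}
We have $M_1\le R_1$ and $M_2\le R_2$. Since $\lambda\le q^3$, it follows that $R\ge mq$ and $\varepsilon\ge q^{-O(1)}$.

Fix a colour $a$, work on $S_a$, and write $\xi=\nu/R$. Define $\kappa^p\in\Z^n$ by
\begin{align*}
\kappa_j^p=\sum_{i=1}^l\lfloor M_pk_{j,i}/R_i\rfloor,\qquad\text{so that}\quad 0\le M_p\xi_j-\kappa_j^p<l.
\end{align*}
For $p\ge2$, each component of $\kappa^p-m_p\kappa^{p-1}$ is a sum of $l$ functions of single digits, each with values in $\{0,\dots,m_p-1\}$. Let $J_p$ be the integer whose expansion in base $lm_p$ is this vector. Let $J_1$ encode $\kappa^1$ in base $m_1+1$.

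By Proposition \ref{prop:weights}(i), the $J_p$ agree on $S_a$ with neurons of level $l$. The first four satisfy the hypotheses of Proposition \ref{prop:table}, and $J_5/q$ is controlled. Moreover, $J_1$ and $J_2$ are available at level $2$, because the terms with $i\ge3$ vanish in $\kappa^1$ and $\kappa^2$. The vector $\kappa=\kappa^4$ is determined by $(J_1,\dots,J_4)$, and by $(J_1,J_2)$ if $\lambda=1$.

\emph{Step 2: values at the nodes.} Let $T_\kappa$ be the Taylor polynomial of $f$ of degree $r$ at $\kappa/m$. Its coefficients in the basis $x^\alpha$ are $O(1)$. Round them, with error at most $\varepsilon$, to numbers
\begin{align*}
C\Big(\sum_{i=1}^{I}c_{\alpha,i}(\kappa)q^{-i}-\frac12\Big),\qquad c_{\alpha,i}(\kappa)\in\{0,\dots,q-1\},\qquad C,I=O(1).
\end{align*}
Call the resulting polynomial $\widetilde T_\kappa$.

The remainders $f_\kappa(t)=m^s(f-T_\kappa)((\kappa+t)/m)$ lie in a fixed H\"older ball of smoothness $s$ on $[0,l]^n$. Such a ball has, for the sup norm, a $\delta$-net with at most $\exp(C'\delta^{-n/s})$ elements \cite{kt}. So there is a net $(\gamma_w)$, indexed by integers $0\le w<q^{1/3}$, with $\delta=O((\log q)^{-s/n})$. Let $\gamma_{w(\kappa)}$ be an element nearest to $f_\kappa$. The point $\pi=(\kappa^5-m_5\kappa)/m_5$ is determined by $J_5$ and lies within $l/m_5$ of $m\xi-\kappa$. Therefore
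\begin{align}
f(\xi)=\widetilde T_\kappa(\xi)+m^{-s}\gamma_{w(\kappa)}(\pi)+O(\varepsilon). \label{eq:node}
\end{align}
We now show that the network computes exactly
\begin{align*}
G=\sum_a\Phi_a\cdot\big[\widetilde T_\kappa(\xi)+m^{-s}\gamma_{w(\kappa)}(\pi)\big].
\end{align*}
Proposition \ref{prop:table} retrieves the integers $c_{\alpha,i}(\kappa)$ and $(lm_5)^nw(\kappa)$. The latter is less than $q$ for large $N$. The number $\gamma_{w(\kappa)}(\pi)$ is a bounded function of the integer $(lm_5)^nw(\kappa)+J_5$. So Proposition \ref{prop:weights}(iii) gives its product with $\Phi_a$ in one more layer.

To compute $\xi^\alpha\Phi_a$, expand each digit of $\nu$ in base $q$. This writes $\xi_j$ as a sum of $O(1)$ terms $\omega k\le1$, where $\omega>0$ is a constant and $k\in\{0,\dots,q-1\}$ is a function of one digit. The integer $k'=\lceil q\omega\rceil k$ is at most $2q$, and $\omega k$ is $k'/q$ times a constant in $[0,1]$. Thus $\xi^\alpha$ is a polynomial in the quantities $k'/q$, which are controlled and of level $l$. By \eqref{eq:polar}, it is a combination of powers $(J/q)^e$, where each $J$ is a sum of $O(1)$ of the integers $k'$. By Proposition \ref{prop:weights}(iii), $\xi^\alpha\Phi_a$ is a controlled neuron of level $l+1$.

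It remains to multiply by $c=c_{\alpha,i}(\kappa)$. Let $z$ be $\xi^\alpha\Phi_a$ divided by a constant, so that $|z|\le1$. Take a bounded $\psi$ with integer knots such that $\psi(3k+t)=kt/q$ for integers $0\le k<q$ and $|t|\le1$. Then $\psi(3c+z)-\psi(3c)$ equals $cz/q$ on $S_a$. It vanishes elsewhere, since $z$ does. So one more layer gives $G$.

\emph{Step 3: correction between the nodes.} Expand $f(\xi)$ around $x$. By \eqref{eq:node} and Proposition \ref{prop:weights}(iv),
\begin{align*}
G(x)=f(x)+\sum_{2\le|\beta|\le r}\frac{\partial^\beta f(x)}{\beta!\,R^{|\beta|}}\,\mu_\beta(x)+O(R^{-s}+\varepsilon).
\end{align*}
On $S_a$ we have $|x-\kappa/m|=O(1/m)$, so $\partial^\beta f(x)=\sum_aH_a(x)\,\partial^\beta\widetilde T_\kappa(x)+O(m^{|\beta|-s})$. Substituting this costs $O((m/R)^2m^{-s})$. Since $R\ge mq$, this error and $R^{-s}$ are both $O(\varepsilon)$. Hence, uniformly on $\Omega$,
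\begin{align}
f=G+R^{-2}p_2+R^{-3}p_3+O(\varepsilon). \label{eq:final}
\end{align}
Here $p_2$ collects the terms with $|\beta|=2$. It is a polynomial in the retrieved neurons $c_{\alpha,i}/q$ and in controlled neurons of level $l$. The polynomial $p_3$ collects the terms with $|\beta|\ge3$. It also involves the $\Phi_a$, which are controlled and of level $l+1$.

\emph{Step 4: counting the layers.} First let $L$ be fixed and take $\lambda=1$. The retrieved values have level $4$ in cases A and R1, and level $12$ in case R2. In every case this is at most $l$, so $G$ has level $l+2\le L+1$. By Proposition \ref{prop:poly}, the two polynomial terms of \eqref{eq:final} are computed at level $L+1$ with errors of the orders
\begin{align*}
R^{-2}(q_l\cdots q_L)^{-2}=\Pi^{-2}\qquad\text{and}\qquad R^{-3}(q_{l+1}\cdots q_L)^{-2}\le\Pi^{-2},
\end{align*}
where we used $R\ge q^2=q_l^2$. The total error is $O(\varepsilon+\Pi^{-2})$ and the width is at most $C_1N$. Replacing $N$ by $\lfloor N/C_1\rfloor$ proves the upper bounds, with constants that depend on $L$.

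Now take $l=12$ and any $\lambda\le NP$. The retrieved values and $G$ have level $O(\lambda)$. Since $\varepsilon\ge q^{-O(1)}$, Proposition \ref{prop:poly} reaches the accuracy $\varepsilon$ in $O(1)$ further layers. So depth $C_2\lambda$ and width $C_2N$ give the error $O(\varepsilon)$, with constants depending only on $n$ and $s$. For $2C_2\le L\le NP$, apply this with $\lfloor N/C_2\rfloor$ in place of $N$ and with $\lambda=\lfloor L/(2C_2)\rfloor$. The error is then bounded by a constant times the first term of the theorem. The finitely many smaller depths are covered by the previous paragraph.
\end{proof}

\begin{Remark}
For a fixed architecture with $L\ge13$ and $N\ge N_0$, mesh refinement converges at the exact rate $(P\log P)^{-s/n}+P^{-2L-2}$ for both lattices. No regularity of the representation \eqref{eq:kol} is needed, and piecewise linear edges do not limit the rate to $P^{-2}$.
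\end{Remark}

\subsection{Importance of adaptation}
For fixed $L$, the second terms in Theorem \ref{theo:main} differ by a factor of order $\min(N,P)^{2L-2}$. Adaptation thus leaves the order unchanged when $N$ or $P$ is bounded, and also whenever the first term dominates. For $N=P$, the two errors have the orders
\begin{align*}
(P^3\log P)^{-s/n}+P^{-2L-4}\quad\text{(regular)},\qquad (P^3\log P)^{-s/n}+P^{-4L-2}\quad\text{(adapted)}.
\end{align*}
For large $s$, a regular network then needs exactly $2L-1$ hidden layers to match the order of an adapted network with $L$.

\begin{Remark}
The gap already appears for $L=2$. Indeed, $x_1^2$ is its interpolant on the regular lattice minus $P^{-2}\sum_b(h_bh_{b+1})(Px_1)$. By Propositions \ref{prop:poly} and \ref{prop:pieces}, for every fixed $L\ge1$ and large $N$, its distance to $\cR^{L,N,P}$ has the order $(NP^2(N+P)^{L-1})^{-2}$. Its distance to $\cA^{L,N,P}$ has the order $(NP^2(NP)^{L-1})^{-2}$.
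\end{Remark}

\section{Conclusion}
Both versions of the P1-KAN are universal approximators with a fixed number of meshes. On H\"older balls they share the same first error term, which is set by the amount of information the network can store. They differ in the finest scale they can resolve: an additional layer refines it by a factor of order $NP$ with adaptation and $N+P$ without.

Our results concern best approximation and say nothing about training. The width threshold $N_0$ in the construction grows at least exponentially with $n$. We have not determined the order on $\cH^s$ for $L>NP$, or for depths below the thresholds of Theorem \ref{theo:main}.

\end{document}
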